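# EXACT MINIMAXITY AT NO LOCAL ASYMPTOTIC COST FOR A CONTINUOUS DISTRIBUTION FUNCTION UNDER THE CRAMÉR–VON MISES AND KOLMOGOROV LOSSES

Claude

*Autonomous unpublished manuscript*

**1.** A sample $X=(X_1,\dots,X_m)$ is drawn from an unknown distribution function $F$. From it we wish to predict the sample distribution function $\hat F$ of $n$ further independent observations or, when $n=\infty$, to estimate $F$ itself.

A rule which is minimax for every $m$ can be much worse at a given $F$ than a rule which is minimax only in the limit. Take the loss $\int(\hat F-\Phi)^2dW$ of Trybuła [14], with $n=\infty$ and $W$ a unit mass at $t_0$, and let $0<p=F(t_0)<1$. Vary $p$ while keeping the conditional laws on the two sides of $t_0$ fixed. On this family every minimax rule is Bayes for the beta prior of Hodges and Lehmann [10], so its risk is $1/(4(\sqrt m+1)^2)$. The sample distribution function is asymptotically minimax and has risk $p(1-p)/m$. Exact minimaxity thus costs a factor tending to $1/(4p(1-p))$.

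We prove that for continuous $F$ there is no such cost under the Cramér–von Mises loss (for every $n$) or the Kolmogorov loss (for $n=\infty$). Given any asymptotically minimax sequence and any countable set of continuous distributions, there are exactly minimax rules which do asymptotically at least as well in the $m^{-1/2}$-neighbourhoods of all these distributions. In particular, a minimax rule can save a fixed fraction of the estimation risk at a prescribed distribution as $m\to\infty$. For the Cramér–von Mises loss it can save 24 per cent.

**2.** From now on $F$ is continuous. Let $K(t)$ be the number of $X_i\le t$, let $F_m=K/m$, and let $\|\cdot\|$ be the supremum norm. A *predictor* is a measurable function $\Phi(t)=\Phi(t,X)$ with values in $[0,1]$, nondecreasing and right-continuous in $t$. With $F$ in place of $W$ we have

$$\mathrm E\int(\hat F-\Phi)^2dF=\frac1{6n}+\mathrm E\int(\Phi-F)^2dF,\tag{1}$$

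so that prediction reduces to estimation for every $n$. We consider the two normalized losses

$$\text{(I)}\quad L(F,\Phi)=m\int(\Phi-F)^2dF,\qquad\qquad\text{(II)}\quad L(F,\Phi)=\sqrt m\,\|\Phi-F\|,$$

and the risk $R(F,\Phi)=\mathrm E_FL(F,\Phi)$.

A predictor of the form $u_{K(t)}$, with constants $u_0,\dots,u_m$, is called invariant and has constant risk. Let $\Phi_0(t)=u_{K(t)}$ be a best invariant predictor and $r_m$ its risk. In case (I), $u_i=(i+1)/(m+2)$ and $r_m=m/(6m+12)$; see [1]. For case (II) see [9]. In both cases $\Phi_0$ is minimax over the continuous distributions [17], [18]. Put

$$\Delta(F,\Phi)=R(F,\Phi)-r_m .$$

Then $\Phi$ is minimax if and only if $\Delta(F,\Phi)\le0$ for all $F$. A sequence $\Psi_m$ is *asymptotically minimax* if $\sup_F\Delta(F,\Psi_m)\to0$.

We often use the convexity of $\Delta(F,\Phi)$ in $\Phi$. In case (II), passing to the running supremum of a function and truncating it to $[0,1]$ does not increase the loss. Hence in that case we need not check that our rules are monotone, and $u$ minimizes the risk over all of $\mathbb R^{m+1}$.

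The construction has three stages. In Section 4 we improve on $\Phi_0$ by a negative power of $m$. In Sections 5 and 6 we amplify this improvement to one of constant order. In Sections 7 and 8 we use it to pay for passing from $\Phi_0$ to the given sequence.

**3.** Let $U_1<\dots<U_m$ be the ordered values $F(X_i)$, and put $U_0=0$, $U_{m+1}=1$. By Csörgő and Révész [7], the uniform quantile process can be coupled with a Brownian bridge so that their distance exceeds $Cm^{-1/2}\log m$ with probability $O(m^{-2})$. Using the modulus of continuity of the bridge, we obtain a Brownian bridge $B$ such that, outside an event of probability $O(m^{-2})$,

$$|\sqrt m(i/m-U_j)-B(s)|\le m^{-2/5}\quad\text{for } j\in\{i,i+1\},\ |s-i/m|\le1/m,\tag{2}$$

$$|\sqrt m(F_m(t)-F(t))-B(s)|\le m^{-1/5}\quad\text{for } |s-F(t)|\le m^{-0.45}.\tag{3}$$

We also use the inequality $P(\sqrt m\|F_m-F\|>y)\le Ce^{-2y^2}$ of [8].

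In case (II) let $b(s)=\sqrt m(u_i-i/m)$ on the $i$-th of $m+1$ equal subintervals of $[0,1]$, where $0\le i\le m$. By (2), $r_m=\mathrm E\|B+b\|+O(m^{-2/5})$, while $F_m$ has risk $\mathrm E\|B\|+O(m^{-2/5})$. By symmetry,

$$\mathrm E\|B+b\|=\tfrac12\mathrm E(\|B+b\|+\|B-b\|)\ge\mathrm E\max(\|B\|,\|b\|).$$

Since $P(\|B\|<y)>0$ for all $y>0$, it follows that

$$r_m=\mathrm E\|B\|+O(m^{-2/5}),\qquad\|b\|\to0.\tag{4}$$

In case (I) we put $b=0$.

LEMMA 1. *If $O\subset[1/3,2/3]$ is a union of $j$ disjoint open intervals of a small length $w$, then*

$$\mathrm E\|B\|-\mathrm E\sup_{s\notin O}|B(s)|\ge cjw^{3/2},$$

*where $c>0$ is an absolute constant.*

Proof. Let $(s,s+w)$ be one of the intervals. With probability at least $c$ we have $B(s)\in[2,3]$ and $|B(s+w)-B(s)|\le\sqrt w$. Condition on two such values and put $y=B(s)+2\sqrt w$. The three pieces of the path are independent bridges.

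Each outer piece joins $0$ to a point $y-\delta$ with $\sqrt w\le\delta\le3\sqrt w$. Let $\varphi$ be the centred normal density whose variance is the duration of this piece. By the reflection formula, the piece stays in $(-y,y)$ with probability at least

$$\frac{[\varphi(y-\delta)-\varphi(y+\delta)]-[\varphi(3y-\delta)-\varphi(3y+\delta)]}{\varphi(y-\delta)}\ge c\sqrt w .$$

The middle piece exceeds $y+\sqrt w$ with probability at least $c$. Thus, with probability at least $cw$, the supremum of $|B|$ on the interval exceeds that on its complement by $\sqrt w$. These $j$ events are disjoint, which proves the lemma.

**4.** Given a real $x$ and a number $p_m$, put

$$Q=\{|K(x)-mp_m|\le m^{0.55}\},\qquad Q'=\{|K(x)-mp_m|\le m^{0.55}/4\}.$$

LEMMA 2. *For each of the two losses there are numbers $p_m\to1/2$ such that, for all large $m$ and every $x$, some predictor $\Phi^*$ satisfies*

$$\Delta(F,\Phi^*)\le-m^{-32}P_F(Q)\quad\text{for all }F.$$

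Proof. Write $p=F(x)$ and $K=K(x)$.

In case (I) take $p_m=1/2$ and the rule of Brown [4],

$$\Phi^*(t)=\Phi_0(t)+a(K-m1_{t<x}),\qquad a=\frac1{2(m+1)(m+2)} .$$

The first two binomial moments give

$$\Delta(F,\Phi^*)=m^2p(1-p)\Big(a^2(m+1)-\frac a{m+2}\Big)=-\frac{m^2p(1-p)}{4(m+1)(m+2)^2}.\tag{5}$$

This suffices, since $P(Q)\le3\min(p,1-p)$ by Markov's inequality.

In case (II) it is enough to prove the bound without the factor $\sqrt m$ in the loss. The loss of $\Phi_0$ is then the largest, $M(u)$, of the terms

$$a_i^+=u_i-U_i,\qquad a_i^-=U_{i+1}-u_i\qquad(0\le i\le m).$$

For $0<i<m$ let $A_i^\pm$ be the event that $a_i^\pm$ exceeds all other terms. Ties involving these terms have probability zero, so differentiation in $u_i$ gives $P(A_i^+)=P(A_i^-)$. Call $i$ *good* if this probability is at least $m^{-3}$, and *bad* otherwise.

For $j<i$ the event $A_i^+$ implies $U_i-U_{i-1}<u_i-u_j$, and a spacing is smaller than $y$ with probability at most $my$. Arguing in the same way with $A_i^-$, we obtain

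$$|u_i-u_j|\ge m^{-4}\quad\text{for good } i \text{ and all } j\ne i.\tag{6}$$

(a) *Choice of $p_m$.* Divide the integers of $[m/2,\,m/2+m/\log m]$ into blocks of length $\lfloor m^{0.6}\rfloor$, discarding a remainder. We claim that some block contains no run of $\lceil\sqrt m\rceil$ consecutive bad indices.

Otherwise choose such a run in each block, and let $M'$ be the maximum of the terms with indices outside these runs. Let $v_i=i/m$. With probability at least $1-2m^{-2}$, the convex functions $M$ and $M'$ agree near $u$. On this event the directional derivative of $M$ at $u$ along $v-u$ is at most $M'(v)-M(u)$. That derivative is always at most 1, and its expectation is nonnegative because $u$ is optimal. Hence

$$\mathrm EM(u)\le\mathrm EM'(v)+4m^{-2}.$$

Let $O$ be the union of the open intervals spanned by the points $i/m$ of the chosen runs. By (2) and (4), the difference in Lemma 1 is $O(m^{-0.4})$. By that lemma it is at least $cm^{0.4}m^{-0.75}/\log m$, a contradiction. Fix a block with the claimed property and let $mp_m$ be its centre.

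(b) *Splitting one step.* Let $i$ be good and $\varepsilon=m^{-6}$. Define $\Phi^{(i)}$ by changing $\Phi_0$ only when $K=i$. The value $u_i$ is then replaced by $u_i-\varepsilon$ for $t<x$ and by $u_i+\varepsilon$ for $t\ge x$. In the loss, the terms $a_i^\pm$ are replaced by

$$a_i^+-\varepsilon,\qquad a_i^--\varepsilon,\qquad u_i+\varepsilon-p,\qquad p-u_i+\varepsilon .$$

The loss changes by at most $\varepsilon$, and only the last two terms can increase it.

Suppose $1/m\le p\le1-1/m$ and condition on $K=i$. Then $U_i$ is independent of the ratios $U_j/U_i$ ($j<i$) and of the $U_j$ ($j>i$), and $P(U_i\le y)=(y/p)^i$. Let $A$ be the event that, after $U_1,\dots,U_i$ are multiplied by $p/U_i$, no term of $M(u)$ exceeds $a_i^++2\varepsilon$. This event is independent of $U_i$, and its conditional probability $\pi$ is at least $P(A_i^+\mid U_i=p)$.

If $u_i+\varepsilon-p>M(u)$, then $U_i>p-\varepsilon$ and $A$ occurs. This has probability at most $m^{-4}\pi$.

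Next suppose that $A$ occurs and $U_i\le p(1-1/m)$, which has probability at least $\pi/e$. For $j<i$ and fixed ratios, $a_i^+-a_j^+$ is an affine function of $U_i$. It is at least $m^{-4}$ at $0$, by (6), and at least $-2\varepsilon$ at $p$. Its actual value is therefore at least $m^{-5}-2\varepsilon\ge2\varepsilon$. The difference between $a_i^+$ and each of the other terms is at least $p-U_i-2\varepsilon\ge2\varepsilon$. So the loss falls by $\varepsilon$.

The mirror argument applies to $a_i^-$, and the two events on which the loss falls are disjoint. Consequently,

$$\Delta(F,\Phi^{(i)})\le-\frac\varepsilon3P(K=i)\big[P(A_i^+\mid U_i=p)+P(A_i^-\mid U_{i+1}=p)\big]\le0.$$

Given $U_i=y$, the other order statistics can be written as $yV_j$ or $y+(1-y)V_j$, where the law of the $V_j$ does not depend on $y$. They increase in $y$ with slope at most 1, so $P(A_i^+\mid U_i=y)$ is nonincreasing in $y$. Hence

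$$P(A_i^+\mid U_i=p)\ge m^{-3}-P(U_i<p),$$

and similarly for $A_i^-$. Hoeffding's inequality now gives

$$\Delta(F,\Phi^{(i)})\le-m^{-10}P(K=i)\quad\text{if }|i-mp|\ge2\sqrt{m\log m}.\tag{7}$$

(c) *Averaging.* The block contains a good $i$ which satisfies the condition in (7) and has $P(K=i)\ge m^{-20}P(Q)$. Indeed, if $|mp-mp_m|\le2m^{0.55}$, take $i-mp$ between $2\sqrt{m\log m}$ and $3\sqrt{m\log m}$ and use Stirling's formula. Otherwise take $i$ on the same side of $mp_m$ as $mp$, with $|i-mp_m|$ between $m^{0.55}$ and $1.5m^{0.55}$, and use the unimodality of the binomial law.

Thus the average $\Phi'$ of the $\Phi^{(i)}$ over the good indices of the block satisfies

$$\Delta(F,\Phi')\le-m^{-31}P(Q)\quad\text{if } \bar p=\min(p,1-p)\ge1/m .$$

For $\bar p<1/m$, both $\Delta(F,\Phi')$ and $P(Q)$ are at most $P(m/3\le K\le2m/3)\le2^m\bar p^{\,m/3}$.

(d) *Extreme values of $p$.* Let $j=\lfloor m/4\rfloor$. Define $\Phi''$ as the sample distribution function of the $m-j$ largest observations if $K=j$, as that of the $m-j$ smallest if $K=m-j$, and as $\Phi_0$ otherwise.

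Let $p\le1/10$. Given $K=j$, the expected loss of $\Phi''$ is at most $p+o(1)$, whereas that of $\Phi_0$ is at least $u_j-p=1/4-p-o(1)$. Also $P(K=m-j)\le3^{-m}P(K=j)$. Using the mirror argument for $p\ge9/10$, we get

$$\Delta(F,\Phi'')\le-\bar p^{\,m/4}(1-\bar p)^m/30\quad\text{if }\bar p\le1/10 .$$

For $\bar p>1/10$ we have $\Delta(F,\Phi'')\le1\le10^mP(Q)$. Now take

$$\Phi^*=\tfrac12\Phi'+20^{-m}\Phi''+(\tfrac12-20^{-m})\Phi_0 .$$

For $\bar p\ge1/m$ the required gain comes from $\Phi'$. For $\bar p<1/m$ it comes from $\Phi''$, since $20^{-m}\bar p^{\,m/4}/100\ge2\cdot2^m\bar p^{\,m/3}$ for large $m$. This proves the lemma.

**5.** Let $\mathcal H$ be the Hilbert space of absolutely continuous functions on $[0,1]$ with $h(0)=h(1)=0$ and $|h|^2=\int h'^2<\infty$. Put $Z_h=\int h'dB$. Let $\Lambda(y)=\int y^2$ in case (I) and $\Lambda(y)=\|y\|$ in case (II). The formula

$$\langle Hh,h\rangle=\frac{d^2}{da^2}\mathrm E\Lambda(B+ah)\Big|_{a=0}=\mathrm E\big[(Z_h^2-|h|^2)\Lambda(B)\big]\tag{8}$$

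defines a symmetric operator $H$. Its norm is at most 1, since $\operatorname{Var}\Lambda(B)\le1/4$. It is positive definite, since $\Lambda$ is convex and is not affine on any line.

Let $k$ be a power of 2, let $d=k-1$, and let $V_k\subset\mathcal H$ consist of the piecewise linear functions with knots $l/k$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of the compression of $H$ to $V_k$. Define

$$\alpha_l=1\ \text{ in case (I)},\qquad\alpha_l=\lambda_l^{1/3}\Big(\sum_j\lambda_j^{2/3}\Big)^{-1/2}\ \text{ in case (II)},$$

$$N(z)=\Big(\sum\alpha_lz_l^2\Big)^{1/2},\qquad S_k=\sum\sqrt{\alpha_l\lambda_l}.$$

Always $0<\alpha_l\le1$, and $\sum\alpha_l^2=1$ in case (II).

LEMMA 3. *In both cases $\sup_kS_k=\infty$.*

Proof. The spaces $V_k$ increase and their union is dense. In case (I) the eigenvalue $\lambda_l$ increases with $k$ to the eigenvalue $2/(\pi l)^2$ of $H$, and the assertion follows.

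In case (II), $S_k=(\sum\lambda_l^{2/3})^{3/4}$. Suppose this is bounded. Then $H$ has finite trace and its eigenvalues $\mu_j$ satisfy $\sum\mu_j^{2/3}<\infty$. Let $H'$ be the compression of $H$ to $V_k^\perp$. We show that, for large $k$,

$$\operatorname{tr}H'\ge ck^{-1/2},\qquad\|H'\|_{\rm op}\le Ck^{-3/2}.\tag{9}$$

The space $V_k^\perp$ is the orthogonal sum of the spaces $W_l$ of functions supported by the cells $[(l-1)/k,l/k]$. Let $B^\circ$ be $B$ minus its linear interpolant at the knots. Let $\tau$ be the almost surely unique maximum point of $|B|$, and $\sigma$ the sign of $B(\tau)$. Gaussian integration by parts gives $\langle Hh,h\rangle=\mathrm E[Z_h\sigma h(\tau)]$. Summing over the Schauder functions in $W_l$, we find that the trace of $H$ on $W_l$ is

$$\beta_l=\mathrm E[\sigma B^\circ(\tau);\ \tau\text{ lies in the $l$-th cell}].$$

Hence $\sum\beta_l\ge\mathrm E\|B\|-\mathrm E\max_l|B(l/k)|$, and Lemma 1 gives the first bound in (9).

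Let $\tau^+$ be the maximum point of $B$. By Vervaat's theorem [15], $B(\tau^+)-B(\tau^++s\bmod1)$ is a standard Brownian excursion, whose mean at $s$ is at most $C\sqrt{s(1-s)}$. By cyclic invariance, $\tau^+$ is uniform and independent of this excursion. The number $B^\circ(\tau^+)$ is a convex combination of two values of the excursion at points within $1/k$ of its ends. Therefore

$$\beta_l\le2\mathrm E[B^\circ(\tau^+);\ \tau^+\text{ lies in the $l$-th cell}]\le Ck^{-3/2}.$$

For the second bound in (9) it remains to prove

$$\langle Hh,h\rangle\le2\sum_l\langle Hh_l,h_l\rangle\qquad\Big(h=\sum h_l,\ h_l\in W_l\Big).$$

Replace $\|y\|$ by $a^{-1}\log\int(e^{ay}+e^{-ay})$. The second derivative of this functional in the direction $h$ is $a/2$ times the mean of $(\sigma h(s)-\sigma'h(s'))^2$, where $(\sigma,s)$ and $(\sigma',s')$ are independent with density proportional to $e^{a\sigma y(s)}$. At most two of the $h_l$ contribute to each difference, so the inequality holds for this functional. Letting $a\to\infty$ in the last expression of (8) gives it for $H$.

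By (9) and the min-max principle,

$$c\le\sum_jk^{1/2}\min(\mu_j,Ck^{-3/2}).$$

Each term tends to zero as $k\to\infty$ and is at most $C^{1/3}\mu_j^{2/3}$. This contradicts the dominated convergence theorem.

**6.** Fix $k$ and a continuous distribution function $G$. Put $t_l=l/k$ for $1\le l\le d$, except that $t_{k/2}=p_m$, and choose $x_l$ with $G(x_l)=t_l$. The events $Q,Q'$ and the predictor $\Phi^*$ will refer to $x=x_{k/2}$.

Choose an orthonormal basis $e=(e_1,\dots,e_d)$ of the piecewise linear functions in $\mathcal H$ with knots $t_l$. We take it to converge, as $m\to\infty$, to an eigenbasis belonging to $\lambda_1,\dots,\lambda_d$. Define $T,\theta\in\mathbb R^d$ by

$$T\cdot e(t_l)=\sqrt m(F_m(x_l)-t_l),\qquad\theta\cdot e(t_l)=\sqrt m(F(x_l)-t_l).$$

In this section $C$, $c$ and the error terms may depend on $k$, but not on $F$ or $G$. Hoeffding's inequality gives, for every $F$,

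$$P(|T-\theta|>y)\le Ce^{-cy^2}.\tag{10}$$

For $\rho\ge1$ put

$$\omega(F)=\min\{e^{-N(\theta)/\rho},\ m^2P_F(Q')\}.$$

THEOREM 1. *For each of the two losses there are absolute constants $S_0,c_0>0$ with the following property. Let $S_k\ge S_0$, let $\rho$ be large enough depending on $k$, and let $m$ be large enough depending on $k$ and $\rho$. Then for every continuous $G$ there is a predictor $\Phi^G$ such that*

$$\Delta(F,\Phi^G)\le-c_0S_k\rho^{-2}\omega(F)\quad\text{for every continuous }F.$$

Proof. For a bounded Lipschitz map $\gamma:\mathbb R^d\to\mathbb R^d$ put

$$\Phi_\gamma(t)=\Phi_0(t)+m^{-1/2}\gamma(T)\cdot e(F_m(t)).$$

In case (I) this is a predictor for large $m$: its jumps are $1/(m+2)+O(m^{-3/2})$, and its extreme values are those of $\Phi_0$.

Write $B=Z\cdot e+B^\circ$, where $Z$ is standard normal in $\mathbb R^d$ and independent of $B^\circ$. Let $\ell(z)=\mathrm E\Lambda(B^\circ+b+z\cdot e)$. If $N(\theta)\le4m^{1/50}$, then $F(x_l)-t_l=O(m^{-0.48})$, so (3) gives $T=\theta+Z+O(m^{-1/5})$ outside the exceptional event. By (2) and (3), for such $F$,

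$$R(F,\Phi_\gamma)=\mathrm E\,\ell(Z+\gamma(\theta+Z))+O(m^{-1/5}).\tag{11}$$

This holds uniformly over maps with a given bound and Lipschitz constant.

Let $y=\mathrm EZ\ell(Z)$ and $H_m=\mathrm E(ZZ^{\mathsf T}-I)\ell(Z)$. By (4) and (8), $H_m\to\operatorname{diag}(\lambda_l)$. Expanding the normal density, we obtain for a small vector $a$ and a small matrix $D$

$$\mathrm E\ell(Z+a+DZ)-\mathrm E\ell(Z)=y\cdot a+\tfrac12a^{\mathsf T}H_ma+\operatorname{tr}(H_mD)+O(|a|^3+|a||D|+|D|^2).\tag{12}$$

If $\gamma$ is a constant $a$, then $\Phi_\gamma$ is invariant and its risk is at least $r_m$. So (11) and (12) give $y\cdot a+C|a|^2\ge-Cm^{-1/5}$ for all small $a$, whence $y=O(m^{-1/10})$.

Fix a smooth nonincreasing function $\chi$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, with $|\chi'|\le2$. Put

$$v_l(z)=-\sqrt{\alpha_l/\lambda_l}\;z_l\,\chi(N(z)).$$

Since $\alpha_l\lambda_l\le1$, we have, with $N=N(z)$,

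$$\sum_l\lambda_l\Big(\partial_lv_l+\frac{v_l^2}2\Big)\le-S_k\chi(N)+|\chi'(N)|N+\tfrac12\chi(N)^2N^2\le6-S_k\chi(N).\tag{13}$$

The constant 6 does not depend on $k$.

Let $\rho_j=4^j\rho$ for $0\le j\le J$, where $J$ is the last index with $\rho_J\le m^{1/50}$. Let $\Gamma_j$ be the rule $\Phi_\gamma$ with $\gamma(z)=\rho_j^{-1}v(z/\rho_j)$. For this map

$$\gamma(\theta+Z)=\rho_j^{-1}v(\theta/\rho_j)+\rho_j^{-2}v'(\theta/\rho_j)Z+O(\rho_j^{-3}|Z|^2).$$

The local Lipschitz constant of $\ell$ at $z$ is at most $C(1+|z|)$. Hence (11)–(13) give, for large $\rho$ and $m$ and all $j\le J$,

$$\Delta(F,\Gamma_j)\le\begin{cases}(7-S_k)\rho_j^{-2}&\text{if }N(\theta)\le\rho_j,\\ 7\rho_j^{-2}&\text{if }N(\theta)\le4\rho_j,\\ Ce^{-cN(\theta)^2}&\text{if }N(\theta)>4\rho_j.\end{cases}\tag{14}$$

The last line follows from (10) and the Schwarz inequality, because $\Gamma_j=\Phi_0$ unless $N(T)\le2\rho_j$. For the same reason $\Gamma_j=\Phi_0$ outside $Q'$.

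Put $w_j=\frac14\,4^{-2000j}$ and $S_0=4^{2004}$, and define

$$\Phi^G=\sum_{j=0}^Jw_j\Gamma_j+\tfrac12\Phi^*+\Big(\tfrac12-\sum_{j=0}^Jw_j\Big)\Phi_0 .$$

Suppose first that $N(\theta)\le\rho_J$, and let $j$ be the least index with $N(\theta)\le\rho_j$. The predictor $\Phi^*$ and the $\Gamma_i$ with $i>j$ contribute nonpositive amounts to $\Delta$. The $\Gamma_i$ with $i\le j-2$ contribute together at most $Ce^{-c\rho_j^2/16}$, which is at most $w_j\rho_j^{-2}$ for large $\rho$. Therefore

$$\Delta(F,\Phi^G)\le w_j\rho_j^{-2}(8+7\cdot4^{2002}-S_k)\le-\tfrac18S_k\rho^{-2}4^{-2002j}.$$

Since $4^j\le\max(1,4N(\theta)/\rho)$, this is at most $-c_0S_k\rho^{-2}e^{-N(\theta)/\rho}$ with an absolute $c_0>0$.

Suppose now that $N(\theta)>\rho_J$. For fixed $\rho$ we have $w_J=O(m^{-40})$. So both $\sum w_j\Delta(F,\Gamma_j)$ and $\omega(F)$ are at most a constant times

$$\min\{m^{-40},\ m^2P(Q')\}.$$

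By Lemma 2 it suffices to show that this minimum is $o(m^{-32})P(Q)$, uniformly in $F$.

Let $p=F(x)$. If $|p-p_m|\le m^{-0.45}/2$, then $P(Q)\ge1/2$ and we are done. For larger $p$ use the monotone likelihood ratio of the binomial family: the quotient

$$P(Q')\,\big/\,P(m^{0.55}/4<K(x)-mp_m\le m^{0.55})$$

is nonincreasing in $p$. At $p=p_m+m^{-0.45}/2$ it is at most $e^{-cm^{0.1}}$ by Hoeffding's inequality. Hence $P(Q')\le e^{-cm^{0.1}}P(Q)$. Smaller $p$ are treated symmetrically, and the proof is complete.

**7.** Let $\Psi_m$ be asymptotically minimax. Fix $0<\eta<1/2$ and continuous distribution functions $G_1,\dots,G_q$. A subscript $\nu$ marks the objects of Section 6 belonging to $G_\nu$. For $m'\le m$ we regard $\Psi_{m'}$ as a predictor which ignores the last $m-m'$ observations, and we normalize its loss with $m$.

LEMMA 4. *There is a constant $C_1=C_1(\eta,q)$, independent of $k$, with the following property. For every $k$, all sufficiently large $\rho$, and then all sufficiently large $m$, there are a predictor $\Xi$ and an integer $m'\in[(1-\eta)m,m]$ such that*

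$$\Delta(F,\Xi)\le C_1\rho^{-2}\sum_\nu\omega_\nu(F)\quad\text{for all }F,\tag{15}$$

$$R(F,\Xi)\le R(F,\Psi_{m'})+C_2\eta\quad\text{if }\min_\nu\sqrt m\|F-G_\nu\|\le1/\eta.\tag{16}$$

*Here $C_2$ is absolute, and $m'=m$ in case (I).*

Proof. Unnumbered constants may now depend on $k,\eta,q$, but not on $\rho$. Terms $o(1)$ refer to $m\to\infty$ and are uniform in $F$. If $N(\theta_\nu)\le\rho^2$, then for large $m$

$$\omega_\nu(F)=e^{-N(\theta_\nu)/\rho}\ge e^{-\rho}.$$

When this holds for some $\nu$, errors of the form $Ce^{-c\rho^2}+o(1)$ are therefore absorbed by the right-hand side of (15).

*Case* (I). Here $N$ is the Euclidean norm. Let $\bar\Psi$ be $\Psi_m$ truncated to the band $\Phi_0\pm\rho/\sqrt m$. Put $\xi=\sqrt m(\Phi_0-F)$ and $g=\sqrt m(\bar\Psi-\Phi_0)$. Truncation does not increase the loss when $\|\xi\|\le\rho$, and otherwise the new loss is at most $4\|\xi\|^2$. Hence

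$$R(F,\bar\Psi)\le R(F,\Psi_m)+Ce^{-c\rho^2}.\tag{17}$$

Let $f(z)=2(|z|/\rho-1)_+$ and define

$$w=(1-\eta)\max_\nu e^{-f(T_\nu)}1_{Q'_\nu},\qquad\Xi=(1-w)\Phi_0+w\bar\Psi .$$

Under the condition in (16), some $|\theta_\nu|$ is at most $C$, and $w=1-\eta$ outside an event of probability $Ce^{-c\rho^2}$. So (16) follows from convexity and (17).

To prove (15), suppose first that all $|\theta_\nu|>\rho^2$. We have $L(F,\bar\Psi)\le\min\{m,(\rho+\|\xi\|)^2\}$. By convexity and (10),

$$\Delta(F,\Xi)\le\mathrm E\,wL(F,\bar\Psi)\le\sum_\nu\min\{C\rho^2e^{-2|\theta_\nu|/\rho},\ mP(Q'_\nu)\}\le\rho^{-2}\sum_\nu\omega_\nu(F).$$

Now suppose that $\min_\nu|\theta_\nu|\le\rho^2$, and put $w_0=(1-\eta)\max_\nu e^{-f(\theta_\nu)}$. Let $\Omega$ be the event that all the vectors $\zeta_\nu=T_\nu-\theta_\nu$ have length at most $\eta\rho/4$. Its complement has probability at most $Ce^{-c\rho^2}$.

On $\Omega$, an index minimizing $|T_\nu|$ has $|\theta_\nu|\le2\rho^2$, and its event $Q'_\nu$ occurs for large $m$. Thus on $\Omega$

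$$w=w_0e^\delta,\qquad|\delta|\le\max_{\nu:\,|\theta_\nu|\le2\rho^2}|f(T_\nu)-f(\theta_\nu)|\le\eta/2 .$$

Let $\hat\theta$ be a unit vector parallel to $\theta$. Considering $|\theta|\ge\rho/2$ and $|\theta|<\rho/2$ separately, we find

$$|f(\theta+\zeta)-f(\theta)|\le2|\zeta\cdot\hat\theta|/\rho+4|\zeta|^2/\rho^2 .$$

For the indices in the maximum, $\zeta_\nu$ is asymptotically standard normal, and its moments converge by (10). Hence, for large $\rho$ and $m$, the expectation $\mathrm E[\delta^4;\Omega]$ is at most an absolute constant times $q\rho^{-4}$.

On $\Omega$ we also have $w^2\le(1-\eta/2)w_0$. With the norm and scalar product of $L^2(F)$, it follows that

$$\begin{aligned}&w^2\|g\|_2^2+2w\langle\xi,g\rangle-w_0\big(\|g\|_2^2+2\langle\xi,g\rangle\big)\\&\qquad\le-\tfrac12\eta w_0\|g\|_2^2+2|w-w_0|\,\|\xi\|_2\|g\|_2\le8\eta^{-1}w_0\delta^2\|\xi\|_2^2 .\end{aligned}$$

Outside $\Omega$ the first line is at most $\rho^2+2\rho\|\xi\|$. Taking expectations and using the Schwarz inequality, we obtain

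$$\Delta(F,\Xi)\le w_0\Delta(F,\bar\Psi)+C_3w_0\rho^{-2}+Ce^{-c\rho^2},$$

where $C_3$ depends only on $\eta$ and $q$. Since $w_0\le e^2\sum\omega_\nu(F)$, inequality (15) follows from (17).

*Case* (II). Set aside the last $m-m'=\lfloor m/\rho^2\rfloor$ observations. Compute $T'_\nu$ from them as $T_\nu$ was computed from the whole sample, with the same points $x_l$ and with $\sqrt{m-m'}$ in place of $\sqrt m$. Put

$$D_\nu=\Big\{N(T'_\nu)^2\le\sum\alpha_l+1/\eta\Big\}.$$

Let $\Xi=\Psi_{m'}$ on $\bigcup_\nu(D_\nu\cap Q'_\nu)$ and $\Xi=\Phi_0$ elsewhere.

For bounded $\theta_\nu$, the vector $T'_\nu$ is asymptotically distributed as $z+Z$, where $z=\theta_\nu/\rho$. We have

$$N(z+Z)^2-\sum\alpha_l=N(z)^2+2\sum\alpha_lz_lZ_l+\sum\alpha_l(Z_l^2-1).\tag{18}$$

The second term is normal with variance at most $4N(z)^2$. The third has variance 2. It is below $-y$ with probability at most $e^{-y^2/4}$, because $\sum\alpha_l^2=1$ and $\mathrm Ee^{-a(Z_l^2-1)}\le e^{a^2}$ for $a\ge0$. Therefore

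$$P(D_\nu)\le C_4e^{-N(\theta_\nu)/\rho}+o(1)\quad\text{if }N(\theta_\nu)\le\rho^2,\tag{19}$$

where $C_4$ depends only on $\eta$.

Under the condition in (16), $|z|\le C/\rho$ for some $\nu$. Chebyshev's inequality applied to (18) gives $P(D_\nu\cap Q'_\nu)\ge1-4\eta^2$ for large $\rho$ and $m$. Now (16) follows from the Schwarz inequality.

To prove (15), fix $F$. Let $I$ be the set of $\nu$ with $N(\theta_\nu)\le\rho^2$, and let $D=\bigcup_{\nu\in I}D_\nu$. Then

$$\begin{aligned}\Delta(F,\Xi)\le{}&\mathrm E[L(F,\Psi_{m'})-L(F,\Phi_0);D]+\sum_{\nu\in I}\mathrm E[L(F,\Phi_0);(Q'_\nu)^c]\\&+\sum_{\nu\notin I}\mathrm E[L(F,\Psi_{m'});D_\nu\cap Q'_\nu].\end{aligned}\tag{20}$$

The first two terms vanish if $I$ is empty. Otherwise the second is $o(1)$.

For the first term, condition on the observations set aside. The conditional risk of $\Psi_{m'}$ is at most $(1-\rho^{-2})^{-1/2}\mathrm E\|B\|+o(1)$. Up to an error of norm $\|b\|$, the function $\sqrt m(\Phi_0-F)$ is a fixed function plus $\sqrt{m'/m}$ times the empirical process of the first $m'$ observations. By (3), (4) and the symmetry of $B$, the conditional risk of $\Phi_0$ is thus at least $(1-\rho^{-2})^{1/2}\mathrm E\|B\|-o(1)$. Since $\mathrm E\|B\|<1$, the first term of (20) is at most

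$$2\rho^{-2}P(D)+o(1),$$

which by (19) has the form required in (15).

For $\nu\notin I$, independence and Hoeffding's inequality bound the corresponding term of (20) by

$$\min\{Ce^{-cN(\theta_\nu)^2/\rho^2},\ \sqrt m\,P(Q'_\nu)\}\le\rho^{-2}\omega_\nu(F).$$

This completes the proof.

**8.** We can now prove the main result.

THEOREM 2. *Let the loss be* (I) *or* (II), *with $F$ ranging over all continuous distribution functions. Let $\Psi_m$ be any asymptotically minimax sequence, and let $G_1,G_2,\dots$ be any continuous distribution functions. There are predictors $\Phi_m$, minimax for every $m$, and integers $m'\le m$ with $m'/m\to1$, such that for every $\nu$ and every $M<\infty$*

$$\limsup_{m\to\infty}\ \sup_{\|F-G_\nu\|\le M/\sqrt m}\big[R(F,\Phi_m)-R(F,\Psi_{m'})\big]\le0 .$$

*In case* (I) *one can take $m'=m$.*

Proof. Fix $q\ge3$ and put $\eta=1/q$. The constant $C_1$ of Lemma 4 does not depend on $k$. By Lemma 3 we can therefore choose $k$ with

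$$S_k\ge S_0,\qquad c_0S_k\eta/q\ge C_1 .$$

Take $\rho$, and then $m$, large enough for Theorem 1 and Lemma 4, and put

$$\Phi=(1-\eta)\Xi+\frac\eta q\sum_{\nu=1}^q\Phi^{G_\nu}.$$

By convexity, for every $F$,

$$\Delta(F,\Phi)\le\Big(C_1-\frac{c_0S_k\eta}q\Big)\rho^{-2}\sum_\nu\omega_\nu(F)\le0 .$$

So $\Phi$ is minimax. If $\sqrt m\|F-G_\nu\|\le q$ for some $\nu\le q$, then (16) gives

$$R(F,\Phi)\le R(F,\Psi_{m'})+(C_2+r_m)/q .$$

All this holds for $m\ge m_q$, and we may assume that $m_3<m_4<\cdots$. Use the construction with parameter $q$ for $m_q\le m<m_{q+1}$, and use $\Phi_0$ for $m<m_3$. The resulting sequence has the stated properties.

In particular, for every continuous $G$, the infimum of $\limsup R(G,\Phi_m)$ over exactly minimax sequences equals its infimum over asymptotically minimax sequences. We next show that this common value lies below the minimax value.

THEOREM 3. *For every continuous $G$ there are predictors $\Phi_m$, minimax over the continuous distributions for every $m$, such that*

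$$\limsup_{m\to\infty}R(G,\Phi_m)/r_m\le\kappa .$$

*Here $\kappa=15/(2\pi^2)<0.76$ in case* (I), *and $\kappa<1$ is an absolute constant in case* (II).

Proof. In case (II) apply Theorem 1 with fixed $k$ and $\rho$, noting that $\omega(G)=1$ for large $m$.

In case (I) it suffices, by Theorem 2, to find an asymptotically minimax sequence with this limiting ratio. Put $\mu_l=\lambda_l/2$ and $\mu_{d+1}=0$. Then

$$\ell(z)=\frac1{6k}+\sum\mu_lz_l^2,\qquad\mu_l\le\frac1{\pi^2l^2}.$$

Let $z^{(j)}$ be $z$ with all coordinates after the $j$-th replaced by zero. For $\delta>0$ put

$$g_j(z)=-\frac{(j-2)_+\,z^{(j)}}{\delta+|z^{(j)}|^2}.$$

With $s=|z^{(j)}|^2$ we have

$$|g_j|^2+2\operatorname{div}g_j\le-\frac{(j-2)_+^2\,s}{(\delta+s)^2}.$$

By Stein's identity, adding $g_j$ never increases the mean squared error in the first $j$ coordinates. At $\theta=0$ it lowers that error by at least $(j-2)_+-o(1)$ as $\delta\to0$.

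Following Bhattacharya [2], put $\gamma_l=\mu_l^{-1}\sum_{j\ge l}(\mu_j-\mu_{j+1})g_{j,l}$. Convexity gives

$$\sum_l\mu_l(Z_l+\gamma_l)^2\le\sum_j(\mu_j-\mu_{j+1})|Z^{(j)}+g_j|^2 .$$

Hence $\mathrm E\ell(Z+\gamma(\theta+Z))\le1/6$ for all $\theta$. At $\theta=0$ this expectation is at most $1/(6k)+\mu_1+\mu_2+o(1)$ as $\delta\to0$.

Now multiply $\gamma(z)$ by $\chi(|z|/\rho)$. The factor $\chi(|\theta+Z|/\rho)$ differs from the constant $\chi(|\theta|/\rho)\in[0,1]$ by at most $2|Z|/\rho$. So both bounds persist up to $O(1/\rho)$. We transfer them to $\Phi_\gamma$ by (11) when $|\theta|\le4\rho$. For larger $\theta$, (10) gives $\Delta(F,\Phi_\gamma)\le Ce^{-c\rho^2}$.

Letting successively $m\to\infty$, $\rho\to\infty$, $\delta\to0$ and $k\to\infty$, and passing to a diagonal sequence, we obtain an asymptotically minimax sequence whose limiting risk at $G$ is at most $5/(4\pi^2)$. Since $r_m\to1/6$, the theorem follows.

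**9.** By (1), the rules obtained in case (I) are minimax predictors of $\hat F$ for all $n$ at once. If $n/m\to a\in(0,\infty)$, those of Theorem 3 have at $G$ a prediction risk which is asymptotically at most $(1+\kappa a)/(1+a)$ times the minimax value. For a fixed weight $W$, the setting of Phadia [12] and Trybuła [14], the analogue of Theorem 2 fails by the example in Section 1. In that setting even the sample distribution function is admissible among all distributions (Cohen and Kuo [6]).

The closest earlier result is Brown's inadmissibility theorem [4], extended to weighted losses by Yu [16]. Brown's rule is minimax, but by (5) it saves only a fraction $O(1/m)$ of the risk. Here it supplies the small initial gain which Theorem 1 amplifies. Read [13] improved on $\Phi_0$ for given $F$ and sufficiently large $m$. Chacón, Monfort and Tenreiro [5] found distributions at which kernel estimators gain to first order in integrated squared error. These two results do not assert minimaxity.

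The shrinkage in Theorem 3 is that of James and Stein [11]. The use of an expansion such as (12) to obtain a Stein effect for a general loss goes back to Brown [3].

Our results are existence theorems. The sample sizes from which the constructed rules differ from $\Phi_0$ are very large. Theorem 2 compares risks near a prescribed countable set and makes no claim uniform over all $F$. We have not determined the best constants in Theorem 3, and we have not treated the Kolmogorov loss for finite $n$.

### References

[1] O. P. Aggarwal, *Some minimax invariant procedures for estimating a cumulative distribution function*, Ann. Math. Statist. 26 (1955), p. 450-462.

[2] P. K. Bhattacharya, *Estimating the mean of a multivariate normal population with general quadratic loss function*, Ann. Math. Statist. 37 (1966), p. 1819-1824.

[3] L. D. Brown, *On the admissibility of invariant estimators of one or more location parameters*, Ann. Math. Statist. 37 (1966), p. 1087-1136.

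[4] L. D. Brown, *Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs*, Ann. Statist. 16 (1988), p. 1567-1593.

[5] J. E. Chacón, P. Monfort and C. Tenreiro, *Fourier methods for smooth distribution function estimation*, arXiv:1305.2476.

[6] M. P. Cohen and L. Kuo, *The admissibility of the empirical distribution function*, Ann. Statist. 13 (1985), p. 262-271.

[7] M. Csörgő and P. Révész, *Strong approximations of the quantile process*, Ann. Statist. 6 (1978), p. 882-894.

[8] A. Dvoretzky, J. Kiefer and J. Wolfowitz, *Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator*, Ann. Math. Statist. 27 (1956), p. 642-669.

[9] Y. Friedman, A. Gelman and E. Phadia, *Best invariant estimation of a distribution function under the Kolmogorov-Smirnov loss function*, Ann. Statist. 16 (1988), p. 1254-1261.

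[10] J. L. Hodges and E. L. Lehmann, *Some problems in minimax point estimation*, Ann. Math. Statist. 21 (1950), p. 182-197.

[11] W. James and C. Stein, *Estimation with quadratic loss*, Proc. Fourth Berkeley Symp. Math. Statist. Prob. 1 (1961), p. 361-379.

[12] E. G. Phadia, *Minimax estimation of a cumulative distribution function*, Ann. Statist. 1 (1973), p. 1149-1157.

[13] R. R. Read, *The asymptotic inadmissibility of the sample distribution function*, Ann. Math. Statist. 43 (1972), p. 89-95.

[14] S. Trybuła, *Minimax prediction of a sample distribution function*, Zastos. Mat. 16, 2 (1978).

[15] W. Vervaat, *A relation between Brownian bridge and Brownian excursion*, Ann. Probab. 7 (1979), p. 143-149.

[16] Q. Yu, *Inadmissibility of the empirical distribution function in continuous invariant problems*, Ann. Statist. 17 (1989), p. 1347-1359.

[17] Q. Yu, *Minimax invariant estimator of a continuous distribution function*, Ann. Inst. Statist. Math. 44 (1992), p. 729-735.

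[18] Q. Yu and E. Phadia, *Minimaxity of the best invariant estimator of a distribution function under the Kolmogorov-Smirnov loss*, Ann. Statist. 20 (1992), p. 2192-2195.

### SUMMARY

A sample of size $m$ comes from an unknown continuous distribution function $F$. We consider estimation of $F$ under the Cramér–von Mises and Kolmogorov losses, and prediction of a second sample distribution function under the first of these. Given any asymptotically minimax sequence and any countable set of continuous distributions, we construct rules which are minimax for every $m$ and have asymptotically no greater risk in the $m^{-1/2}$-neighbourhoods of these distributions. For the Kolmogorov loss the given sequence is evaluated at a sample size $m'\sim m$. Exactly minimax rules can therefore save asymptotically a fixed fraction of the estimation risk at a prescribed distribution, at least $1-15/(2\pi^2)$ for the Cramér–von Mises loss.
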